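\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{restated}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf Theorem \ref{#1}. (formal)}]\em}{\end{trivlist}}
\newcommand{\diam}{\operatorname{diam}}

\title{Reconfiguring Maximal Independent Sets by Atomic Transactions\\ Takes Nearly Log-Squared Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long it takes a connected $n$-node network to replace one maximal independent set (MIS) by another when the selected set has to stay maximal along the way. Censor-Hillel and Rabie showed that this can be impossible if nodes change their membership individually. We therefore let any set of nodes change atomically, in a \emph{transaction} that lasts longer than the diameter of the set. The selected set must be valid no matter which of the running transactions have already taken effect.

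We prove that in this model the worst-case duration of a schedule is $\log^2 n$, up to a factor of $O((\log\log n)^2)$. The lower bound holds even for centrally computed schedules, and it is nearly the square of the randomized time for computing an MIS from scratch. If the set must stay independent but may leave $\varepsilon n$ nodes undominated, where $1/n\le\varepsilon\le\log^{-21}n$, then the duration is $\log n\cdot\log(1/\varepsilon)$, up to the same factor.

We also answer two questions of Censor-Hillel and Rabie. With additions, removals and token sliding, six steps suffice if the intermediate sets only need to be independent and 2-dominating. With additions and removals alone, and for $b\ge a-1\ge1$, the $(a,b)$-ruling sets of graphs of diameter at least $3a-2$ can always be reconfigured into one another if and only if $b\ge3a-2$.
\end{abstract}

\section{Introduction}

Suppose that the monitors of a network form a maximal independent set $\alpha$, and that their duty has to be handed over to another maximal independent set $\beta$ while the network keeps running. Ideally, nobody notices the handover. At every moment no two monitors are adjacent, and every other node is next to a monitor. We call a reconfiguration schedule with this guarantee \emph{exact}.

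Censor-Hillel and Rabie~\cite{CR} introduced this problem under the rule that two neighbors never change their membership in the same step. They showed that exact schedules need not exist, and that even 3-domination cannot always be maintained. They then gave schedules of constant length with 4-domination, for graphs of diameter greater than 3. Their impossibility result says that nodes must coordinate their changes if the set is to stay maximal. It leaves open how much this coordination costs.

The usual way of coordinating changes is an atomic transaction, in which a set of nodes changes together or not at all. We allow arbitrary transactions, under two assumptions. First, the participants have to hear from each other, so a transaction lasts longer than its diameter. Second, a transaction may take effect at any moment while it runs, so concurrent transactions cannot rely on each other. Some restriction of this kind is needed, since otherwise the whole network could switch in one instant. Transactions on single nodes give back the model of~\cite{CR}, up to a factor of two in the length. Transactions on edges are token slides.

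Our main result is that maximality costs more time than computing a new solution does (Section~\ref{sec:lower}).

\begin{theorem}\label{th:lower}\textbf{(informal)}
There are $n$-node inputs on which every exact schedule of transactions has duration $\Omega(\log^2n/(\log\log n)^2)$. For $1/n\le\varepsilon\le\log^{-21}n$, there are inputs that need duration $\Omega(\log n\log(1/\varepsilon)/(\log\log n)^2)$ even if the intermediate independent sets may leave $\varepsilon n$ nodes undominated.
\end{theorem}

In particular, tolerating $n^{0.99}$ undominated nodes does not remove the nearly quadratic bound. For comparison, an MIS can be computed from scratch in $O(\log n)$ randomized rounds~\cite{Luby,ABI} and in $\tilde O(\log^{5/3}n)$ deterministic rounds~\cite{GG}. Theorem~\ref{th:lower} concerns the time for \emph{executing} a schedule under the two assumptions above. It is not a lower bound on the number of rounds for finding one.

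The proof shows that a schedule contains a network decomposition in which each cluster occupies its own interval of time. The difficulty is that a schedule may mix many fast, small transactions with a few slow, large ones, and may overlap them freely. We handle this with the product of a high-dimensional grid and an expander. The expander forces slow transactions, and the grid forces many of them to run one after another.

The lower bound is tight up to a factor of $O((\log\log n)^2)$ (Section~\ref{sec:upper}).

\begin{theorem}\label{th:upper}\textbf{(informal)}
Every connected input has an exact schedule of duration $O(\log^2n)$, which can be found in $\tilde O(\log^2n)$ rounds. If $\varepsilon n$ nodes may be undominated, where $0<\varepsilon\le1/2$, then duration $O(\log n\log(1/\varepsilon))$ suffices.
\end{theorem}

The same arguments give the tradeoff between the number of parallel steps of an exact schedule, its \emph{length}, and the largest diameter of its transactions, its \emph{width}. The two cannot both be constant.

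\begin{theorem}\label{th:tradeoff}
For every fixed length $\ell$, the worst-case width needed by exact schedules on connected $n$-node graphs is $\Omega(n^{1/\ell})$ and $O(n^{1/\ell}\log n)$. For every fixed width $\rho\ge22$, the worst-case length needed is $n^{\Theta(1/\rho)}$.
\end{theorem}

These costs disappear if the domination radius may grow by one. Censor-Hillel and Rabie asked whether token sliding permits efficient schedules with 3-domination. We show that it even permits 2-domination, which is best possible (Section~\ref{sec:sliding}).

\begin{theorem}\label{th:sliding}\textbf{(informal)}
On every connected input, six steps of additions, removals and token slides lead from $\alpha$ to $\beta$ through independent 2-dominating sets. They can be found in $\tilde O(\log^2 n)$ rounds.
\end{theorem}

They also asked which relation between $a$ and $b$ makes $(a,b)$-ruling sets reconfigurable. We determine it for transactions on single nodes (Section~\ref{sec:ruling}). The radius 4 of~\cite{CR} is the case $a=2$.

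\begin{theorem}\label{th:ruling}\textbf{(informal)}
Let $b\ge a-1\ge1$. In connected graphs of diameter at least $3a-2$, additions and removals always suffice to move between two $(a,b)$-ruling sets through $(a,b)$-ruling sets if and only if $b\ge3a-2$. In that case 88 steps are enough.
\end{theorem}

\subsection{Related work}

\subparagraph{Distributed Reconfiguration.}
The subject began with the work of Bonamy et al.~\cite{BORSU} on colorings, and the closest work to ours is~\cite{CR}. Censor-Hillel et al.~\cite{CMRT} reconfigure vertex covers in batches that must be safe under every order of execution, and they use network decompositions to compute schedules. Our safety condition extends theirs from single nodes to transactions. Letting an operation take effect anywhere in its interval follows linearizability~\cite{HW}.

\subparagraph{Distributed Constructions.}
Khoury and Schild~\cite{KS} recently proved that computing an MIS takes $\Omega(\log n/\log\log n)$ randomized rounds, so the algorithms of~\cite{Luby,ABI} are nearly optimal. Network decompositions are due to Awerbuch et al.~\cite{AGLP}, and Theorem~\ref{th:upper} uses them in the standard way~\cite{GKM}.

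Linial and Saks~\cite{LS} proved nearly optimal tradeoffs between the number of colors of a decomposition and its largest diameter. The idea of a topological lower bound on a grid with diagonals is theirs, and Theorem~\ref{th:tradeoff} transfers such tradeoffs to reconfiguration. See~\cite{EW} for related colorings of strong products. These tradeoffs do not give Theorem~\ref{th:lower}, where each cluster pays only for its own diameter. For example, the standard triangulation of the $k$-dimensional grid needs $k+1$ colors even with large clusters, but it also has a $(k+1)$-coloring whose clusters are single nodes.

\subparagraph{Centralized Reconfiguration.}
Token sliding was introduced by Hearn and Demaine~\cite{HD}, and token addition and removal by Ito et al.~\cite{Ito}. That literature mostly asks whether one given set can be reached from another while its size is controlled. Here, as in~\cite{CR}, we control domination instead.

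\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, graphs are finite and connected. Logarithms are binary, and $\tilde O$ hides powers of $\log\log n$. For a set $X$ of nodes, $N[X]$ consists of $X$ and its neighbors, and $\diam(X)$ is the largest distance between two nodes of $X$, measured in the whole graph. The graph $G^r$ joins distinct nodes at distance at most $r$ in $G$.

A node is \emph{undominated} by $S$ if it is not in $N[S]$. The set $S$ is \emph{$b$-dominating} if every node is within distance $b$ of it. It is an \emph{$(a,b)$-ruling set} if, in addition, its nodes are at pairwise distance at least $a$. Rounds refer to the LOCAL model, and randomized algorithms succeed with high probability.

\begin{definition}[\textbf{Schedules of Transactions}]\label{def:schedule}
A \emph{transaction} is a pair $(X,J)$, where $X$ is a nonempty set of nodes and $J$ is an interval of more than $\diam(X)$ positive integers. It \emph{runs} in the time slots of $J$, and its effect is to flip the membership of the nodes in $X$.

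For a property $P$, an \emph{$(\alpha,\beta,P)$-schedule of duration $t$} is a finite family of transactions that run within the slots $1,\dots,t$. Writing $S_i$ for the set obtained from $\alpha$ by applying all transactions with $\max J\le i$, we require that:
\begin{enumerate}
\item $S_t=\beta$,
\item transactions that run in a common slot have disjoint node sets, and
\item for every slot $i$, applying to $S_{i-1}$ any subfamily of the transactions that run in slot $i$ gives a set that satisfies $P$.
\end{enumerate}
\end{definition}

A schedule has \emph{length} $\ell$ and \emph{width} $\rho$ if time is divided into $\ell$ consecutive \emph{steps} of $\rho+1$ slots, and the interval of each transaction is one step. All diameters are then at most $\rho$. We write $P_u$ for the property of being independent and leaving at most $u$ nodes undominated. Exact schedules are those for $P_0$.

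For independent $b$-dominating sets, a schedule of width 0 is a schedule in the sense of~\cite{CR}. Conversely, a step of~\cite{CR} splits into a step of additions followed by a step of removals.

A \emph{$(c,D)$-decomposition} partitions the nodes into clusters of diameter at most $D$, and colors the clusters with $c$ colors so that no edge joins two clusters of one color. A \emph{partial} decomposition may leave some nodes unclustered. Let $Q_{k,L}$ be the graph on $\{0,\dots,L\}^k$ in which distinct nodes are adjacent if they differ by at most 1 in every coordinate. We use the following known results.

\begin{fact}[Hex theorem~\cite{Gale}]\label{fact:hex}
Every coloring of the nodes of $Q_{k,L}$ with $k$ colors has a monochromatic path between two nodes at distance $L$.
\end{fact}

\begin{fact}[Ball growing, see~\cite{LS}]\label{fact:balls}
Let $\eta>0$. Every graph with at most $n$ nodes, connected or not, has disjoint and pairwise non-adjacent sets of diameter at most $2\log_{1+\eta}n$ that contain at least a $1/(1+\eta)$ fraction of its nodes.
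\end{fact}

\begin{fact}\label{fact:rounds}
Fix $r$. An $(O(\log n),O(\log n))$-decomposition of $G^r$ can be found in $O(\log^2n)$ randomized rounds~\cite{LS} and in $\tilde O(\log^2n)$ deterministic rounds~\cite{GG}. For bounded degree, an $(O(1),0)$-decomposition of $G^r$ can be found in $O(\log^*n)$ rounds~\cite{Linial}. Given a $(c,D)$-decomposition of $G^r$, any procedure that visits the nodes in an arbitrary order, and at each node reads only the inputs and earlier decisions within distance $r$, can be run in $O(c(D+1))$ rounds~\cite{GKM}.
\end{fact}

\section{A lower bound on the duration of a schedule}\label{sec:lower}

\begin{restated}{th:lower}
Let $n$ be sufficiently large and let $1/n\le\varepsilon\le\log^{-21}n$. There is a connected bipartite $n$-node graph with sides $\alpha$ and $\beta$ on which every $(\alpha,\beta,P_{\varepsilon n})$-schedule has duration
\[
\Omega\!\left(\frac{\log n\cdot\log(1/\varepsilon)}{(\log\log n)^2}\right).
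\]
This holds even if condition (1) of Definition~\ref{def:schedule} is replaced by the weaker requirement that every node of $\alpha$ takes part in some transaction.
\end{restated}

The bound for exact schedules follows by taking $\varepsilon=1/n$. The last sentence says that merely giving every monitor one break already takes this long.

The proof has two parts. We first show that a schedule on the subdivision of a graph $H$ can rarely work on two neighbors of $H$ at once, unless it does so in one transaction. We then construct a graph $H$ that cannot be covered quickly in this way.

\subsection{From schedules to timed decompositions}

\begin{definition}[\textbf{Timed Decompositions}]
A \emph{timed decomposition} of $H$ of duration $t$ is a family of \emph{clusters} $(X,J)$ whose sets $X$ cover $V(H)$. Each $J\subseteq\{1,\dots,t\}$ is an interval of more than $\diam_H(X)$ slots, and clusters that run in a common slot are disjoint. Its \emph{defect} is the largest number, over all slots, of edges that join two different clusters running in that slot.
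\end{definition}

Let $H$ have at least two nodes and let $n\ge|V(H)|+|E(H)|$. We define an $n$-node bipartite graph $\hat H$ with sides $\alpha=V(H)$ and $\beta$. For each edge $vw$ of $H$, the side $\beta$ has a node whose neighbors are $v$ and $w$. We duplicate one of these nodes until there are $n$ nodes in total. The graph $\hat H$ is connected, both of its sides are maximal independent sets, and distances between nodes of $H$ are doubled.

\begin{lemma}\label{lem:reduction}
Consider a family of transactions on $\hat H$ that satisfies conditions (2) and (3) of Definition~\ref{def:schedule} for $P_u$, and in which every node of $\alpha$ takes part. Restricting the transactions to $\alpha$, and dropping the empty ones, gives a timed decomposition of $H$ with defect at most $4u$.
\end{lemma}

\begin{proof}
Only the bound on the defect needs an argument. Fix a slot $i$. Let $S$ be obtained from $S_{i-1}$ by applying each running transaction independently with probability $1/2$.

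Let $vw$ be an edge of $H$ with $v\in X$ and $w\in X'$, for two different running transactions, and let $e\in\beta$ be a node that represents it. Running transactions are disjoint, so with probability $1/4$ neither $v$ nor $w$ is in $S$. We claim that $e\notin S$ in this event.

Suppose that $e\in S$. The symmetric difference $S\oplus X$ also arises from a subfamily of the running transactions, so it is independent. It contains $v$, so it does not contain $e$, and hence $e\in X$. In the same way $e\in X'$, which contradicts disjointness.

Thus $e$ is undominated with probability at least $1/4$. Since $S$ never leaves more than $u$ nodes undominated, there are at most $4u$ such edges.
\end{proof}

\subsection{A graph with no short timed decomposition}

We begin with a standard random expander. The parameter $m$ will be an upper bound on the durations that we rule out.

\begin{lemma}\label{lem:expander}
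Let $m\ge1200$ and $m^3\le N\le e^m$ be integers, and call a set \emph{large} if it has at least $N/(3m)$ nodes. There is a connected $N$-node graph $F$ of maximum degree less than $m^3$ such that:
\begin{enumerate}
\item For any large sets $A$ and $B$, not necessarily disjoint, at least $N$ edges have one endpoint in $A$ and the other in $B$.
\item If disjoint sets together contain at least $N/m$ nodes, and fewer than $N$ edges join different sets, then one of the sets is large.
\item If $g\ge1$ is an integer with $m^{3g}\le N$, then every large set has diameter at least $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each possible edge independently with probability $576m^2/N$. Two large sets $A,B$ determine at least $|A|(|B|-1)/2\ge N^2/(36m^2)$ possible edges, so the expected number of edges between them is at least $16N$. By the Chernoff bound, there are fewer than $8N$ with probability at most $e^{-2N}$. There are at most $4^N$ pairs of sets, so (1) fails with probability less than $1/2$.

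The Chernoff bound also shows that some degree exceeds $1152m^2$ with probability at most $Ne^{-192m^2}<1/2$. Fix a graph that avoids both events, and add a Hamiltonian path to make it connected. Its maximum degree is at most $1152m^2+2<m^3$.

For (2), suppose that none of the sets is large. Take them one at a time until their union $A$ is large. Then $|A|<2N/(3m)$, so the union of the remaining sets is large as well. This contradicts (1).

For (3), a set of diameter at most $g-1$ lies in a ball of radius $g-1$. It therefore has at most $m^{3(g-1)}\le N/m^3<N/(3m)$ nodes.
\end{proof}

Let $H$ be the strong product of $Q_{k,m}$ and $F$. Its nodes are the pairs $(q,f)$, and two distinct pairs are adjacent if they are equal or adjacent in each coordinate. The distance between two pairs is the larger of their two coordinate distances. We call $\{q\}\times V(F)$ the \emph{fiber} of $q$, and we identify it with $F$.

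Informally, every fiber must hand a large part of its nodes to a single cluster, and such a cluster is slow. Two such clusters in adjacent fibers cannot run together, as they are joined by too many edges. So the times of these clusters color the grid, and a short duration leaves too few colors.

\begin{lemma}\label{lem:product}
Let $m,N,F$ be as in Lemma~\ref{lem:expander}, and let $k,g\ge1$ be integers with $kg\le m$ and $m^{3g}\le N$. Then every timed decomposition of $H$ with defect less than $N$ has duration greater than $kg$.
\end{lemma}

\begin{proof}
Suppose that the duration is at most $kg$, and fix a node $q$ of the grid. Every node of its fiber is in some cluster and there are at most $m$ slots. So in some slot the running clusters contain at least $N/m$ nodes of the fiber. By Lemma~\ref{lem:expander}(2), one of them meets the fiber in a large set. Denote this cluster by $C_q$ and this set by $A_q\subseteq V(F)$.

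By Lemma~\ref{lem:expander}(3), the diameter of $C_q$ is at least $g$. Its interval therefore contains a multiple of $g$. Choose one, write it as $g\cdot\chi(q)$, and color $q$ with $\chi(q)\in\{1,\dots,k\}$.

Let $q$ and $q'$ be adjacent and of the same color, so that $C_q$ and $C_{q'}$ run in a common slot. Each edge $ff'$ of $F$ with $f\in A_q$ and $f'\in A_{q'}$ gives an edge of $H$ between $(q,f)\in C_q$ and $(q',f')\in C_{q'}$. By Lemma~\ref{lem:expander}(1), there are at least $N$ such edges. The defect is less than $N$, so $C_q$ and $C_{q'}$ are the same cluster.

Hence $C_q$ is constant along monochromatic paths. By Fact~\ref{fact:hex}, some cluster meets two fibers at distance $m$. This cluster runs for more than $m\ge kg$ slots, a contradiction.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Set
\[
m=\lceil\log^2n\rceil,\qquad
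k=\left\lfloor\frac{\log(1/\varepsilon)}{10\log m}\right\rfloor,\qquad
g=\left\lfloor\frac{\log n}{7\log m}\right\rfloor,\qquad
N=\left\lfloor\frac{n}{m^{5k}}\right\rfloor .
\]
For large $n$ we have $m\ge1200$ and $g\ge1$, and $\varepsilon\le\log^{-21}n$ gives $k\ge1$. From $\varepsilon\ge1/n$ we get $kg\le m$ and $m^{5k}\le\sqrt n$. Thus $m^{3g}\le n^{3/7}\le N\le e^m$, and Lemma~\ref{lem:product} applies.

The graph $H$ has $(m+1)^kN$ nodes, and its degrees are less than $3^km^3$. Therefore
\[
|V(H)|+|E(H)|\le(3m+3)^k\,m^3N\le m^{5k}N\le n,
\]
and we can form the $n$-node graph $\hat H$.

By Lemma~\ref{lem:reduction}, a schedule on $\hat H$ gives a timed decomposition of $H$ of the same duration. Its defect is at most $4\varepsilon n\le4n/m^{10k}<N$. By Lemma~\ref{lem:product}, the duration exceeds $kg=\Omega(\log n\log(1/\varepsilon)/(\log\log n)^2)$.
\end{proof}

\section{An exact schedule of duration $O(\log^2n)$}\label{sec:upper}

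\begin{restated}{th:upper}
Let $\alpha$ and $\beta$ be maximal independent sets of a connected graph with $n\ge2$ nodes. For every $0<\varepsilon\le1/2$ there is an $(\alpha,\beta,P_{\varepsilon n})$-schedule of duration $O(\log n\log(1/\varepsilon))$. An exact schedule of duration $O(\log^2n)$ can be found in $O(\log^2n)$ randomized rounds, or in $\tilde O(\log^2n)$ deterministic rounds.
\end{restated}

The idea is that each cluster inserts the nearby nodes of $\beta$ and repairs the damage in the same transaction.

\begin{lemma}\label{lem:upper}
If $G^8$ has a partial $(c,D)$-decomposition with at most $u$ unclustered nodes, then $G$ has an $(\alpha,\beta,P_u)$-schedule of length $c+2$ and width $8D+6$. If $u=0$, length $c$ suffices. Given the decomposition, the schedule can be found in $O(c(D+1))$ rounds.
\end{lemma}

\begin{proof}
We use one step per color. Let $S$ be the MIS at the start of the step and let $C$ be a cluster of this color. Add $\beta\cap N[C]$ to $S$, remove the neighbors of these nodes, and extend the result greedily to an MIS $S_C$. The transaction of $C$ flips $X_C=S\oplus S_C$, if this set is nonempty.

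The removed nodes are within distance 2 of $C$. A node that is added greedily was previously dominated by a removed node. So $X_C$ lies within distance 3 of $C$, and $\diam(X_C)\le8D+6$.

Clusters of one color are at distance at least 9 in $G$, so their transactions are at distance at least 3. Hence, after any subfamily of them is applied, each closed neighborhood looks as it does in $S$ or in a single $S_C$. Being an MIS is a condition on closed neighborhoods, so the resulting set is an MIS.

Since $\beta$ is independent, none of its nodes is ever removed. After $c$ steps, the set thus contains $\beta\cap N[v]$ for every clustered node $v$. If $u=0$, the set is now $\beta$. Otherwise, we remove the selected nodes outside $\beta$ in one step and add the missing nodes of $\beta$ in another, using transactions on single nodes. Only unclustered nodes can be undominated in these two steps.

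A leader of $C$ computes $X_C$ from the current states within distance 4 of $C$. This takes $O(D+1)$ rounds per color.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
Apply Fact~\ref{fact:balls} with $\eta=1$ repeatedly to the subgraph of $G^8$ induced by the unclustered nodes, using a new color each time. After $\lceil\log(1/\varepsilon)\rceil$ colors at most $\varepsilon n$ nodes remain, and all clusters have diameter at most $2\log n$. Lemma~\ref{lem:upper} gives the first claim. The second follows from Lemma~\ref{lem:upper} and Fact~\ref{fact:rounds}.
\end{proof}

Fact~\ref{fact:rounds} also shows that the large degrees in Section~\ref{sec:lower} are necessary.

\begin{corollary}
On graphs of bounded degree, an exact schedule of constant duration can be found in $O(\log^*n)$ rounds.
\end{corollary}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:tradeoff}}]
Iterating Fact~\ref{fact:balls} with $\eta=n^{-1/\ell}$ gives an $(\ell,O(n^{1/\ell}\log n))$-decomposition of $G^8$. Iterating it with $1+\eta=n^{1/r}$, where $r=\lfloor(\rho-6)/16\rfloor\ge1$, gives an $(O(n^{1/r}\log n),2r)$-decomposition. Both upper bounds now follow from Lemma~\ref{lem:upper}.

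For the lower bound on the width, take $H=Q_{\ell,L}$ with $L=\lfloor n^{1/\ell}/3\rfloor-1$. It has at most $n$ nodes and edges in total. Given an exact schedule of length $\ell$ on $\hat H$, color each node of $H$ by a step in which it changes. By Lemma~\ref{lem:reduction}, neighbors of the same color are in the same transaction of that step. By Fact~\ref{fact:hex}, some transaction has diameter at least $L$.

For the lower bound on the length, take $H=F$ from Lemma~\ref{lem:expander}, with $N=\lfloor\sqrt n\rfloor$ and $m=\lfloor N^{1/(3\rho+3)}\rfloor$ for large $n$. Suppose that $\hat H$ has an exact schedule of length at most $m$. Some step changes at least $N/m$ nodes of $H$. By Lemmas~\ref{lem:reduction} and~\ref{lem:expander}(2), one of its transactions contains a large set. By Lemma~\ref{lem:expander}(3), its diameter is at least $\rho+1$. So width $\rho$ requires length greater than $m=n^{\Omega(1/\rho)}$.
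\end{proof}

\section{A schedule of constant length with token sliding and 2-domination}\label{sec:sliding}

A transaction of diameter at most 1 that preserves independence adds a node, removes a node, or \emph{slides} the membership of a node to a neighbor. Such transactions cannot always keep the set maximal: a 4-cycle has just two maximal independent sets, and they differ in every node. The radius in the next theorem is therefore optimal.

\begin{restated}{th:sliding}
Let $P$ be the property of being a $(2,2)$-ruling set. For any maximal independent sets $\alpha$ and $\beta$ of a connected graph, there is an $(\alpha,\beta,P)$-schedule of length 6 and width 1. It can be found in $O(\log^2n)$ randomized rounds, in $\tilde O(\log^2n)$ deterministic rounds, and in $O(\log^*n)$ rounds if the degree is bounded.
\end{restated}

We will slide a part of $\alpha$ onto a part of $\beta$ that 2-dominates the graph by itself. Before this can happen, the rest of $\alpha$ has to get out of the way without abandoning the nodes that depend on it. The following lemma does this.

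\begin{lemma}\label{lem:matching}
Let $R$ and $W$ be disjoint sets of nodes such that $R$ is independent and every node of $W$ has a neighbor in $R$. Then there is an induced matching between $R$ and $W$ whose endpoints dominate $W$.
\end{lemma}

\begin{proof}
Start with $R'=R$ and $W'=\emptyset$, and visit the nodes $r\in R$ in any order. If some $w\in W\setminus N[W']$ has $r$ as its only neighbor in $R'$, match $r$ to one such $w$ and put $w$ in $W'$. Otherwise, delete $r$ from $R'$.

At the end, $R'$ and $W'$ are the two sides of the matching. Both are independent, and each node of $W'$ has exactly one neighbor in $R'$, so the matching is induced. A node of $W$ loses its last neighbor in $R'$ only when it is already in $N[W']$. Hence $W\subseteq N[R'\cup W']$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sliding}}]
Let $B\subseteq\beta$ be inclusion-minimal with $\alpha\subseteq N[B]$. Since $\alpha$ is dominating, $B$ is 2-dominating. By minimality, each $x\in B$ has a node $p_x\in\alpha$ with $N[p_x]\cap B=\{x\}$, where possibly $p_x=x$. The sets $\{p_x,x\}$ are disjoint and pairwise non-adjacent. Define
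\[
A=\{p_x:x\in B\},\qquad R=\alpha\setminus A,\qquad W=V\setminus N[A\cup B].
\]
The set $W$ is disjoint from $\alpha$. Each of its nodes has a neighbor in $\alpha$ and none in $A$, so Lemma~\ref{lem:matching} applies. Let $R'$ and $W'$ be the sides of its matching, and let $Y\supseteq W'$ be an MIS of the subgraph induced by $W$. The steps are as follows.
\begin{enumerate}
\item Remove $R\setminus R'$, reaching $A\cup R'$.
\item Slide along every edge of the matching, reaching $A\cup W'$.
\item Add $Y\setminus W'$, reaching $A\cup Y$.
\item Slide $p_x$ to $x$ whenever $p_x\ne x$, reaching $B\cup Y$.
\item Remove $Y$, reaching $B$.
\item Add $\beta\setminus B$.
\end{enumerate}

We check $P$ for every partial execution of a step. Independence holds because both families of slides are induced matchings, $Y$ is independent, and no edge joins $W$ to $A\cup B$.

For domination, note that a node within distance 1 of an endpoint of an edge is within distance 2 of both endpoints. In steps 1--4, each set $\{p_x,x\}$ contains a selected node, so $N[A\cup B]$ is 2-dominated. In steps 1--3, each edge of the matching has a selected endpoint, so $W$ is 2-dominated. In step 4, $W$ is dominated by $Y$. In steps 5 and 6, all of $B$ is selected.

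The set $B$, the matching and the set $Y$ are each computed by a procedure that visits nodes in an arbitrary order and reads earlier decisions within distance 3. Fact~\ref{fact:rounds} gives the bounds on the number of rounds.
\end{proof}

\section{The exact threshold for reconfiguring ruling sets}\label{sec:ruling}

We return to transactions on single nodes. For $a\ge3$, condition (3) of Definition~\ref{def:schedule} forbids concurrent changes at any two nodes at distance less than $a$, and not only at neighbors. We denote by $\texttt{MIS}$ the round complexity of computing an MIS in graphs with at most $n$ nodes.

\begin{restated}{th:ruling}
Let $b\ge a-1\ge1$ be integers, and let $P$ be the property of being an $(a,b)$-ruling set.
\begin{enumerate}
\item If $b\ge3a-2$, then any $(a,b)$-ruling sets $\alpha$ and $\beta$ of a connected graph of diameter at least $3a-2$ have an $(\alpha,\beta,P)$-schedule of length 88 and width 0. It can be found in $O(a\cdot\texttt{MIS})$ rounds.
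\item If $b<3a-2$, then there are trees of arbitrarily large diameter with $(a,b)$-ruling sets $\alpha$ and $\beta$ that have no $(\alpha,\beta,P)$-schedule of width 0.
\end{enumerate}
\end{restated}

Call a set \emph{separated} if its nodes are at pairwise distance at least $a$, and call a maximal separated set a \emph{net}. To \emph{saturate} a separated set inside $W$ is to add nodes of $W$ to it for as long as it stays separated. Afterwards, every node of $W$ is within distance $a-1$ of the set.

Each of our steps only adds nodes or only removes nodes. A partial execution then lies between the sets before and after the step, so it suffices to check these two sets. Such steps can also be reversed.

The plan is to lead both $\alpha$ and $\beta$ to a common set, which we build in concentric shells. The next lemma installs one shell.

\begin{lemma}\label{lem:shell}
Let $S$ be a net, let $U$ be a nonempty set of nodes, and let $K=S\cap U$. Suppose that every node of $U$ is within distance $a-1$ of $K$. Let $Y$ be a separated set of nodes at distance exactly $a$ from $U$. Then six steps lead from $S$, through $(a,3a-2)$-ruling sets, to a net that contains $K\cup Y$.
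\end{lemma}

\begin{proof}
Let $\lambda(v)=d(v,U)$ and $\Sigma=\{v:a\le\lambda(v)<2a\}$. Let $M$ be a maximal subset of $S\cap\Sigma$ whose nodes are at pairwise distance at least $2a$. The steps are as follows.
\begin{enumerate}
\item Remove $(S\cap\Sigma)\setminus M$.
\item Saturate inside $V\setminus\Sigma$.
\item Remove $M$.
\item Saturate inside $\{v:\lambda(v)\ge2a\}$.
\item Remove the selected nodes $v$ with $0<\lambda(v)<a$.
\item Add $Y$, together with further nodes that complete the set to a net.
\end{enumerate}
Before step 6, every selected node has $\lambda=0$ or $\lambda\ge2a$, so it is at distance at least $a$ from $Y$. Hence all the sets are separated. The set $K$ is never removed, and it is within distance $(2a-1)+(a-1)=3a-2$ of every node with $\lambda<2a$. It remains to check, after each of the three removal steps, that a node $v$ with $\lambda(v)\ge2a$ has a selected node within distance $3a-2$.

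For step 1, $v$ is within distance $a-1$ of a node of $S$. That node is either kept or within distance $2a-1$ of $M$.

For step 3, the saturation in step 2 gives a selected node $q$ within distance $a-1$ of $v$. Suppose that $q\in M$. Let $w$ be the node at distance $a$ from $q$ on a shortest path from $q$ to $U$. Then $\lambda(w)<a$, so step 2 also gives a selected node $q'$ within distance $a-1$ of $w$. Since $1\le d(q,q')\le2a-1$, the node $q'$ is not in $M$. It is therefore kept, and $d(v,q')\le3a-2$.

For step 5, the saturation in step 4 gives a selected node within distance $a-1$ of $v$. This node has $\lambda>a$, so it is kept.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ruling}}]
For (1), first extend $\alpha$ and $\beta$ to nets $A$ and $B$, in one step each.

We next give the two nets some common nodes. Let $Z$ be a maximal subset of $A$ whose nodes are at pairwise distance at least $5a$. For each $p\in Z$, choose $p'\in B$ with $d(p,p')\le a-1$. If every node were within distance $a-1$ of $\{p,p'\}$, the diameter would be at most $3a-3$. So some node $y_p$ is at distance exactly $a$ from $\{p,p'\}$. Both $d(y_p,p)$ and $d(y_p,p')$ lie between $a$ and $2a-1$. The set $Y_0=\{y_p:p\in Z\}$ is separated, because $5a-2(2a-1)>a$.

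Let $U$ be the union, over $p\in Z$, of the balls of radius $d(y_p,p)-a$ around $p$. Define $U'$ in the same way with $p'$ as the center and $d(y_p,p')-a$ as the radius. All these radii are at most $a-1$. In both unions, $y_p$ is at distance exactly $a$ from its own ball, and at distance at least $5a-(2a-1)-2(a-1)>a$ from the other balls. We may thus apply Lemma~\ref{lem:shell} to $(A,U,Y_0)$ and to $(B,U',Y_0)$. Both sides reach nets that contain $Y_0$.

We now grow the same shells on both sides. Let $U_0=K_0=Y_0$. For $i=1,\dots,6$, let $L_i$ be the set of nodes at distance exactly $a$ from $U_{i-1}$, let $Y_i$ be a maximal separated subset of $L_i$, and put
\[
U_i=U_{i-1}\cup L_i,\qquad K_i=K_{i-1}\cup Y_i .
\]
Every node of $U_i$ is within distance $a-1$ of $K_i\subseteq U_i$. So Lemma~\ref{lem:shell} leads from any net that contains $K_{i-1}$ to a net that contains $K_i$.

Every node is within distance $(a-1)+(5a-1)+(2a-1)<8a$ of $U_0$. While its distance to $U_{i-1}$ is at least $a$, the next shell reduces this distance by $a$. Hence every node is within distance $2a-1$ of $U_6$, and $K_6$ is $(3a-2)$-dominating. One more step removes all other selected nodes.

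Each side reaches $K_6$ in $1+6+36+1=44$ steps. Following the steps of $\alpha$ and then those of $\beta$ in reverse gives length 88. The construction chooses a constant number of maximal sets, each an MIS of an induced subgraph of $G^r$ with $r<5a$. Everything else takes $O(a)$ rounds.

For (2), take a path whose length is a positive multiple of $2a-1$. Let $\alpha$ consist of every $(2a-1)$-th node, including both ends, and attach a pendant path with $a-1$ edges to each node of $\alpha$. Then $\alpha$ is a net, so no node can be added to it. Removing a node of $\alpha$ leaves the tip of its pendant path at distance $3a-2>b$ from the set. Thus no transaction on a single node can ever start. Any net that contains one of the tips serves as $\beta$.
\end{proof}

\section{Discussion and Open Questions}

When a transaction lasts longer than its diameter and may take effect at any time while it runs, keeping the set maximal costs about $\log^2n$ time in the worst case, whereas keeping it 2-dominating costs constant time. Our bounds on the former differ by a factor of $(\log\log n)^2$. One factor of $\log\log n$ is lost in the side length of the grid and the other in the degree of the expander. Can either loss be avoided?

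Theorem~\ref{th:lower} needs $\varepsilon\le\log^{-21}n$. If a constant fraction of the nodes may be undominated, is there always a schedule whose duration does not depend on $n$?

Lemma~\ref{lem:reduction} uses the fact that, in an MIS, the membership of a node is determined by its neighbors. Maximal matchings and $(\Delta+1)$-colorings leave more freedom. Do they have exact schedules of duration $\tilde O(\log n)$?

Finally, we compute the schedule of Theorem~\ref{th:sliding} through a network decomposition. Can a schedule of constant length with token sliding and 2-domination be found in $O(\texttt{MIS})$ rounds?

\begin{thebibliography}{99}

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7(4), 1986.

\bibitem{AGLP} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin. Network decomposition and locality in distributed computation. In \emph{FOCS}, 1989.

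\bibitem{BORSU} M.~Bonamy, P.~Ouvrard, M.~Rabie, J.~Suomela, and J.~Uitto. Distributed recoloring. In \emph{DISC}, 2018. arXiv:1802.06742.

\bibitem{CMRT} K.~Censor-Hillel, Y.~Maus, S.~Romem-Peled, and T.~Tonoyan. Distributed vertex cover reconfiguration. In \emph{ITCS}, 2022. arXiv:2109.06601.

\bibitem{CR} K.~Censor-Hillel and M.~Rabie. Distributed reconfiguration of maximal independent sets. In \emph{ICALP}, 2019. arXiv:1810.02106.

\bibitem{EW} L.~Esperet and D.~R. Wood. Colouring strong products. \emph{European Journal of Combinatorics}, 121, 2024.

\bibitem{Gale} D.~Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{American Mathematical Monthly}, 86(10), 1979.

\bibitem{GG} M.~Ghaffari and C.~Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. In \emph{FOCS}, 2024.

\bibitem{GKM} M.~Ghaffari, F.~Kuhn, and Y.~Maus. On the complexity of local distributed graph problems. In \emph{STOC}, 2017. arXiv:1611.02663.

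\bibitem{HD} R.~A. Hearn and E.~D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. \emph{Theoretical Computer Science}, 343, 2005.

\bibitem{HW} M.~P. Herlihy and J.~M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM Transactions on Programming Languages and Systems}, 12(3), 1990.

\bibitem{Ito} T.~Ito, E.~D. Demaine, N.~J.~A. Harvey, C.~H. Papadimitriou, M.~Sideri, R.~Uehara, and Y.~Uno. On the complexity of reconfiguration problems. \emph{Theoretical Computer Science}, 412, 2011.

\bibitem{KS} S.~Khoury and A.~Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.

\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1), 1992.

\bibitem{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13(4), 1993.

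\bibitem{Luby} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing}, 15(4), 1986.

\end{thebibliography}
\end{document}
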